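# A Littlewood–Richardson Rule for the Identifiability of Hierarchical Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of unknown transfer functions in a partially excited and measured network, at one frequency and for generic complex values of the known and unknown edges. We solve this problem for *hierarchical* networks. In these networks, full unknown blocks of arbitrary sizes are nested, to any depth, in dense known feedback interconnections, and only the outermost level is excited and measured.

Such a network is locally identifiable if and only if its unknown edges can be assigned to distinct (excitation, measurement) pairs, in a standard order, so that monotone chains of edges are linked by vertex-disjoint paths. With as many unknowns as data, these assignations count the indistinguishable networks exactly. With fewer unknowns, the count is a Littlewood–Richardson sum over a canonical tight part of the network. Local and global identifiability are both decidable in deterministic polynomial time on this class, although it encodes Horn's eigenvalue problem. For arbitrary topologies, we obtain necessary conditions and settle a conjecture of Legat and Hendrickx on bijective assignations.

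## I. INTRODUCTION

A linear dynamical network on $n$ nodes is described by
$$w=Gw+Br,\qquad y=Cw, \tag{1}$$
where $B$ selects a set $\mathcal B$ of $n_B$ excited nodes and $C$ selects a set $\mathcal C$ of $n_C$ measured nodes. The graph of $G=G^0+G^\Delta$ is given. The entries of $G^0$ are known, and those of $G^\Delta$ sit on a set $E^\Delta$ of unknown edges. The question is whether $CT(G)B$, with $T(G)=(I-G)^{-1}$, determines $G^\Delta$.

Under full excitation, vertex-disjoint paths give the answer [2]. Under partial excitation and measurement, there is a rank test for local identifiability [3], and there are necessary graph conditions [1], [4]. Algebraic conditions for recovering the interconnection of given subsystems appear in [5].

Legat and Hendrickx [1] approached the problem by assigning an excitation and a measurement to each unknown edge. The existence of a suitable assignation is necessary for identifiability, and its uniqueness is sufficient for a relaxed, *decoupled* notion. They conjectured that the assignation can be taken bijective. They also left open the case $|E^\Delta|<n_Bn_C$ and sufficiency for local or global identifiability.

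Their later work [6] characterizes separable networks, whose data depend linearly on the unknowns, by a signed count of paths. Whether that condition can be checked algorithmically was left open. Once unknown edges lie in feedback loops, local and global identifiability differ: Hansson [7] gives networks with exactly two solutions.

This paper closes the gap between necessary and sufficient conditions for hierarchical networks (Definition 2). Their one-level case is the linear fractional model of robust control: a generic known plant in feedback with a block-diagonal unknown. For hierarchical networks we obtain:

- a necessary and sufficient path-based condition for local identifiability (Theorem 4.1);
- the exact number of indistinguishable networks, and hence a characterization of global identifiability, for any number of unknown edges (Theorem 4.2);
- deterministic polynomial-time tests for both properties (Theorem 4.3).

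For arbitrary networks, we show that the conjecture of [1] fails, and that it holds once its connectivity requirement is dropped.

The proofs use Schofield's theory of generic quiver representations [8] and known results on counting their subrepresentations [9]–[11]. Those counts concern problems with as many equations as unknowns. The main new step, Lemma B.3, extends them to overdetermined problems that have a solution by construction. For one level, the linear algebra behind Theorem 4.1 is a case of the known transversality criterion for Schubert varieties, see [12].

**Assumptions:** Following [1], we ignore noise, take $CT(G)B$ as exactly known, and work at one frequency. Entries of $G$ are thus complex numbers, subject only to the invertibility of $I-G$. All proofs are in the Appendix.

## II. LOCAL AND DECOUPLED IDENTIFIABILITY

**Definition 1.** A matrix $\tilde G$ is *indistinguishable* from $G$ if it is consistent with the same graph and known entries, and $CT(\tilde G)B=CT(G)B$. The network is *globally identifiable* at $G$ if $G$ is the only such matrix. It is *locally identifiable* at $G$ if $G$ is isolated among them.

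**Genericity:** A property is generic if it holds outside a proper algebraic subset of the edge values. As in [1, Sec. IV], this includes the values of the known edges. The generic number of matrices indistinguishable from $G$ is the *ambiguity* $d$. Generic local identifiability means $d<\infty$, and generic global identifiability means $d=1$. When finite, $d$ is the degree onto its image of the map
$$\Phi:G\mapsto(G^0,\,CT(G)B).$$

### A. Algebraic condition

Let $G$ and $G'$ share their graph and known entries. On matrices $\Delta$ supported on $E^\Delta$, define
$$\hat K(G,G'):\Delta\mapsto CT(G)\,\Delta\,T(G')B,\qquad K(G)=\hat K(G,G).$$
Generic local identifiability is equivalent to generic injectivity of $K$ [1], [3]. The network is *generically decoupled-identifiable* if $\hat K$ is generically injective, which is necessary for generic local identifiability [1].

An edge runs from its *tail* to its *head*. For an unknown edge $\alpha$, let $u_\alpha$ be the column of $CT(G)$ at its head, and $v_\alpha$ the row of $T(G')B$ at its tail. The columns of $\hat K$ are the tensors $u_\alpha\otimes v_\alpha$.

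A set $F\subseteq E^\Delta$ is *linked to* $\mathcal C$ if there are $|F|$ vertex-disjoint paths to $\mathcal C$, one from the head of each edge. It is *linked from* $\mathcal B$ if there are $|F|$ vertex-disjoint paths from $\mathcal B$, one to each tail. By [1, Lemma 4.1], the $u_\alpha$ with $\alpha\in F$ are generically independent if $F$ is linked to $\mathcal C$, and always dependent otherwise. The same holds for the $v_\alpha$ and $\mathcal B$.

## III. BIJECTIVE ASSIGNATIONS

Number the excitations and measurements, and draw $\mathcal B\times\mathcal C$ as a grid with one row per measurement and one column per excitation. A *Young diagram* is a set of cells closed under moving up or left. We identify it with the partition formed by its row lengths. The rectangle with $p$ rows and $q$ columns is written $p\times q$.

An *assignation* is a map $\sigma=(\sigma_B,\sigma_C)$ from unknown edges to this grid. It is *connected* if each $\alpha$ lies on a path from $\sigma_B(\alpha)$ to $\sigma_C(\alpha)$. For $|E^\Delta|=n_Bn_C$, the conjecture of [1, Sec. V] asks for a connected bijection with the two linking properties below.

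**Proposition 3.1.** *Every generically decoupled-identifiable network has an injective assignation of $E^\Delta$ onto a Young diagram such that:*

1. *the edges assigned to any one excitation are linked to $\mathcal C$;*
2. *the edges assigned to any one measurement are linked from $\mathcal B$.*

The proof is a Young symmetrizer argument, of a kind familiar in multilinear algebra [13]. Connectivity cannot be added to the conclusion.

**Example 3.1.** Take $\mathcal B=\{1,2\}$, $\mathcal C=\{5,6\}$, and known edges $1\to3$, $2\to3$, $4\to5$, $4\to6$. The unknown edges are
$$x_1:3\to4,\qquad x_2:3\to5,\qquad x_3:1\to4,\qquad x_4:2\to6.$$
The data are linear in the unknowns. With unit known values they read
$$\begin{bmatrix}x_1+x_2+x_3&x_1+x_2\\ x_1+x_3&x_1+x_4\end{bmatrix}.$$
This map is invertible, so the network is generically globally identifiable.

A connected assignation gives measurement 5 to $x_2$, excitation 1 to $x_3$, and the pair $(2,6)$ to $x_4$. Since $x_1$ shares its tail with $x_2$ and its head with $x_3$, the linking properties also force $x_1$ to $(2,6)$. The conjectured bijection therefore does not exist.

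## IV. PATH-BASED CONDITIONS FOR HIERARCHICAL NETWORKS

Consider a rooted tree whose root $0$ has at least one child. We write $j\prec t$ when $j$ is a child of $t$. Leaves are denoted by $\ell$, and the other vertices are called *internal*.

**Definition 2.** A *hierarchical network* has, for each tree vertex $t$, a set $I_t$ of $q_t\ge1$ input nodes and a set $O_t$ of $p_t\ge1$ output nodes. All these sets are disjoint. Its edges are:

- for each leaf $\ell$, all edges from $I_\ell$ to $O_\ell$, which are unknown;
- for each internal $t$, all edges from $I_t\cup\bigcup_{j\prec t}O_j$ to $O_t\cup\bigcup_{j\prec t}I_j$, which are known.

The excited nodes are $\mathcal B=I_0$ and the measured nodes are $\mathcal C=O_0$. We write $E_t$ for the set of unknown edges in the subtree of $t$.

The known matrix at $t$ has blocks $A_t:I_t\to O_t$, $U_j:O_j\to O_t$ and $V_j:I_t\to I_j$, and a feedback block $W_t$ from the children's outputs to their inputs. Let $H_\ell$ be the unknown $p_\ell\times q_\ell$ block. Then $CT(G)B=H_0$, where
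$$H_t=A_t+\operatorname{row}(U_j)\,D_t\,(I-W_tD_t)^{-1}\operatorname{col}(V_j),\qquad D_t=\operatorname{diag}(H_j)_{j\prec t}, \tag{2}$$
whenever these inverses exist.

### A. Local identifiability

Fix a depth-first order of the leaves. Order $E^\Delta$ leaf by leaf, and within a leaf by head and then by tail. The next definition extends the linking properties of Proposition 3.1 from rows and columns to all monotone chains.

**Definition 3.** An injective assignation $\sigma$ of a set $F\subseteq E^\Delta$ is *admissible* if:

- (a) each initial segment of $F$ is mapped onto a Young diagram;
- (b) each subset of $F$ on which $\sigma_C$ is strictly increasing is linked to $\mathcal C$;
- (c) each subset of $F$ on which $\sigma_B$ is strictly increasing is linked from $\mathcal B$.

The obstructions to such an assignation are made of subspaces.

**Definition 4.** Fix generic matrices $U_j$. A *cut* $Y$ is a family of subspaces $Y_t\subseteq\mathbb C^{p_t}$. Set $a_t=\dim Y_t$ and, for internal $t$, set $b_t=\dim\big(Y_t+\sum_{j\prec t}U_jY_j\big)$. The *excess* of $Y$ is
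$$e(Y)=\sum_{t\ne0}q_ta_t-\sum_{t\text{ internal}}q_tb_t. \tag{3}$$

The first sum counts the perturbations of the $H_t$ whose columns lie in $Y_t$. The second counts the linearized equations they must satisfy.

**Theorem 4.1.** *In a hierarchical network, $K$ and $\hat K$ have the same generic rank, equal to*
$$\max\{|F|:F\text{ has an admissible assignation}\}=|E^\Delta|-\max_Ye(Y). \tag{4}$$
*In particular, the following are equivalent:*

1. *the network is generically locally identifiable;*
2. *it is generically decoupled-identifiable;*
3. *$E^\Delta$ has an admissible assignation;*
4. *no cut has positive excess.*

**Example 4.1.** Let $n_C=5$ and $n_B=4$, with three $2\times3$ leaves and two scalar leaves below the root. Number the heads of the large blocks from 1 to 6, block by block. Place the edges of head 6 in the first three diagonal cells, and the scalars in the last two cells of column 4. Complete row $i$ with the edges of head $i$. This is a connected bijection with both linking properties of Proposition 3.1.

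The network is nevertheless not locally identifiable. The $5\times6$ matrix $[U_1\ U_2\ U_3]$ has a kernel vector $(y_1,y_2,y_3)$. The lines $\mathbb Cy_j$, together with the plane spanned by the $U_jy_j$, give a cut of excess $9-8=1$.

### B. Global identifiability

Let $c^\nu_{(\lambda_j)}$ be the coefficient of the Schur function $s_\nu$ in $\prod_js_{\lambda_j}$. It is given by the Littlewood–Richardson rule [14]. For integers $0\le a_t\le b_t$, with $b_t$ needed only for internal $t$, define
$$\Psi(a,b)=\sum_{(\lambda_t)}\ \prod_{t\text{ internal}}c^{\,(q_t^{\,b_t-a_t},\,\lambda_t)}_{(\lambda_j)_{j\prec t}}. \tag{5}$$
The sum runs over partitions $\lambda_t\subseteq a_t\times q_t$, with equality at the leaves. The partition $(q^k,\lambda)$ consists of $k$ rows of length $q$ followed by $\lambda$.

The following is the main result of this paper.

**Theorem 4.2.** *Let a hierarchical network be generically locally identifiable. Among its cuts of excess zero there is a largest one, called the* core. *If $(a^\circ,b^\circ)$ are the dimensions of the core, then*
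$$d=\Psi(a^\circ,b^\circ).$$
*The network is therefore generically globally identifiable if and only if $\Psi(a^\circ,b^\circ)=1$. In particular:*

1. *if $|E^\Delta|=n_Bn_C$, then $d$ is the number of admissible assignations of $E^\Delta$;*
2. *if every nonzero cut has negative excess, then $d=1$.*

**Example 4.2.** With $n_Bn_C$ scalar leaves below the root, $d$ is the number of standard tableaux of shape $n_C\times n_B$. For $n_B=n_C=2,3,4$ this gives $2$, $42$ and $24024$. The same numbers occur in pole placement by output feedback [15].

With three scalar leaves and $n_B=n_C=2$, there are still two admissible assignations. However, the core is zero, so $d=1$.

**Example 4.3.** Surplus data need not remove the ambiguity. Take $n_B=n_C=3$, with leaves of sizes $2\times1$, $2\times1$, $1\times2$, $1\times2$ below the root. There are eight unknowns and nine data.

The images of the $U_\ell$ are two generic planes and two generic lines in $\mathbb C^3$. The only nonzero cut of nonnegative excess comes from the plane spanned by the two lines. It has $a_\ell=1$ for all $\ell$, $b_0=2$ and excess zero, and it is unique up to the choice of $Y_0$ inside that plane. Hence $d$ is the coefficient of $s_{(3,3)}$ in $s_{(1)}^2s_{(2)}^2$, which is 2.

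### C. Checking the conditions

**Theorem 4.3.** *For hierarchical networks, the generic rank of $K$ can be computed in deterministic time polynomial in the number of nodes. Generic local and global identifiability can be decided within the same bound.*

The algorithm uses only the tree and the sizes $p_t,q_t$. For one level, the conditions also have a spectral form.

**Corollary 4.1.** *Suppose that all children of the root are leaves, with $p_\ell\le n_C$. Let*
$$\theta=\min\Big\|\sum_\ell q_\ell\Pi_\ell\Big\|_2,$$
*where each $\Pi_\ell$ ranges over the orthogonal projections of rank $p_\ell$ in $\mathbb C^{n_C}$. The hierarchical network is generically locally identifiable if and only if $n_B\ge\theta$. It is generically globally identifiable if $n_B>\theta$.*

The link between sums of projections and tableaux is known [16], [17].

## V. DISCUSSION

Hierarchical networks also constrain arbitrary ones. Given any network, choose a rooted tree whose leaves are its unknown edges. Let $p_t$ and $q_t$ be the largest sizes of subsets of $E_t$ linked to $\mathcal C$ and from $\mathcal B$, respectively.

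**Corollary 5.1.** *If the network is generically decoupled-identifiable, then the unknown edges of the hierarchical network with these sizes have an admissible assignation. No stronger necessary condition depends only on this tree and these path counts.*

The Littlewood–Richardson rule cannot be avoided in Theorems 4.1 and 4.2.

**Proposition 5.1.** *For all nonempty partitions with $|\lambda|=|\mu|+|\nu|$, there is a hierarchical network that is generically locally identifiable if and only if $c^\lambda_{\mu\nu}>0$. Its ambiguity is then $c^\lambda_{\mu\nu}$.*

Positivity of $c^\lambda_{\mu\nu}$ is equivalent to the existence of Hermitian matrices with spectra $\mu$ and $\nu$ whose sum has spectrum $\lambda$ [16]. Any exact condition for local identifiability must therefore solve Horn's problem for integer spectra.

Theorems 4.1–4.3 rely on the known interconnections being generic and on all excitations and measurements being at the root. The ambiguity counts complex solutions, and constraints such as reality or stability may exclude some of them.

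## VI. CONCLUSION

For hierarchical networks, assignations give an exact theory of generic identifiability at one frequency. Their existence characterizes local identifiability, and a Littlewood–Richardson count on the core gives the number of indistinguishable networks. Linear programming decides both the local and the global question.

It remains open to treat trees whose subsystems carry their own excitations and measurements. The two factors of $K$ can then be correlated, which the present argument does not cover.

## APPENDIX

### A. Proofs of Section III

For vector spaces $\mathcal U$ and $\mathcal V$, define
$$\pi:\mathcal U^{\otimes k}\otimes\mathcal V^{\otimes k}\to\Lambda^k(\mathcal U\otimes\mathcal V),\qquad \Big(\bigotimes_iu_i\Big)\otimes\Big(\bigotimes_iv_i\Big)\mapsto\bigwedge_i(u_i\otimes v_i).$$
For every permutation $g$ of the $k$ factors,
$$\pi(gP\otimes Q)=\operatorname{sgn}(g)\,\pi(P\otimes g^{-1}Q). \tag{6}$$

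**Proof of Proposition 3.1:** Let $P=\bigotimes_\alpha u_\alpha$ and $Q=\bigotimes_\alpha v_\alpha$. Injectivity of $\hat K$ means $\pi(P\otimes Q)\neq0$.

For a bijective filling $\tau$ of a Young diagram by $E^\Delta$, let $\mathsf r_\tau$ symmetrize its rows and $\mathsf c_\tau$ antisymmetrize its columns. The sum of $\mathsf r_\tau\mathsf c_\tau$ over all fillings of one shape is a nonzero multiple of the central idempotent of that shape. The identity is therefore a linear combination of the $\mathsf r_\tau\mathsf c_\tau$.

Some $\tau$ thus satisfies $\pi(\mathsf r_\tau\mathsf c_\tau P\otimes Q)\ne0$. By (6), both $\mathsf c_\tau P$ and the row *anti*symmetrization of $Q$ are nonzero. Hence the $u_\alpha$ in each column are independent, and so are the $v_\alpha$ in each row. The diagram therefore fits in the grid, and both linking properties hold. ∎

### B. Proofs of Section IV

Call a family of partitions $\lambda_t\subseteq p_t\times q_t$ *feasible* if
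$$\prod_{t\text{ internal}}c^{\lambda_t}_{(\lambda_j)_{j\prec t}}>0. \tag{7}$$
Here the leaf partitions need not be full rectangles.

**Lemma B.1.** *The largest size of a set with an admissible assignation is the maximum of $|\lambda_0|$ over feasible families. The number of admissible assignations of $E^\Delta$ is $\Psi(p,p)$.*

**Proof:** A set $F'$ is linked to $\mathcal C$ if and only if its heads are distinct and $|F'\cap E_t|\le p_t$ for all $t$. Indeed, paths from $E_t$ to $\mathcal C$ must meet $O_t$. Conversely, under these bounds the paths can be routed upward through the complete bipartite graphs $O_j\to O_t$. The same holds for tails, $q_t$ and $\mathcal B$.

We use the following facts from [14, Ch. 2, 3, 5].

- Rectification of skew standard tableaux preserves descents. It commutes with transposition and is compatible with restriction to an interval of labels.
- By Schensted's theorem, the number of rows of the rectified shape is the length of a longest sequence of increasing labels lying in strictly increasing rows.
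- Exactly $c^\nu_{\mu\lambda}$ standard tableaux of shape $\nu/\mu$ rectify to a given standard tableau of shape $\lambda$.

Condition (a) says that labelling $\sigma(\alpha)$ by the position of $\alpha$ in $F$ gives a standard tableau $S$. Each $F\cap E_t$ is an interval of labels. Let $S_t$ be the rectification of that part of $S$, and $\lambda_t$ its shape. Conditions (b) and (c) are then equivalent to $\lambda_t\subseteq p_t\times q_t$ for all $t$, together with:

$(*)$ $\sigma_C$ is nonincreasing on edges with a common head, and $\sigma_B$ is nonincreasing on edges with a common tail.

Fix the shapes $\lambda_t$ and the leaf tableaux $S_\ell$. By induction from the leaves, the number of corresponding tableaux $S$ is the product in (7). In particular, every admissible assignation gives a feasible family.

Conversely, take a feasible family. In leaf $\ell$, let $F$ contain the last $(\lambda_\ell)_i$ edges with the $i$-th head. Let $S_\ell$ be the tableau filled row by row, and take any corresponding $S$.

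Replacing the labels of leaf $\ell$ in $S$ by the indices of their heads gives a Littlewood–Richardson skew tableau. Equal entries form a horizontal strip, labelled from left to right, which gives the first half of $(*)$. By the lattice property of the column word, the $k$-th entry $i+1$ from the right lies weakly left of the $k$-th entry $i$ from the right. This gives the second half. So $S$ is admissible, and $|F|=|\lambda_0|$.

Finally, consider an admissible assignation of all of $E^\Delta$. Each $\lambda_\ell$ is the full rectangle. By $(*)$, there is no descent between labels with a common head. Thus $S_\ell$ is the standardization of a semistandard filling of $p_\ell\times q_\ell$ with entries at most $p_\ell$. There is only one such filling, so $S_\ell$ is filled row by row. Summing the products in (7) gives $\Psi(p,p)$. ∎

For matrices $U_j,V_j$ of the sizes in (2), define the *tree map* $L:(X_\ell)_\ell\mapsto X_0$ by
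$$X_t=\sum_{j\prec t}U_jX_jV_j. \tag{8}$$
Let $\rho$ be its generic rank, which is also its maximal rank.

**Lemma B.2.** *The generic ranks of $K$ and $\hat K$ both equal $\rho$. Moreover, $\rho$ is the maximum of $|\lambda_0|$ over feasible families.*

**Proof:** The span of the $u_\alpha$ with $\alpha\in E_t$ has dimension at most $p_t$. Choose a surjection $\phi_t$ from $\mathbb C^{p_t}$ onto this span, using the columns of $CT(G)$ at $O_\ell$ for $\phi_\ell$. Since the spans are nested, $\phi_j=\phi_tU'_j$ for some matrix $U'_j$ whenever $j\prec t$. The same applies to the $v_\alpha$. Hence $\hat K$ factors through a tree map, and $\operatorname{rank}\hat K\le\rho$.

When all $W_t$ vanish, (2) gives $K=L$. Since $K$ is a specialization of $\hat K$, both generic ranks equal $\rho$.

For the second claim, recall the Cauchy decomposition
$$\Lambda(\mathcal U\otimes\mathcal V)=\bigoplus_\lambda J_\lambda,\qquad J_\lambda=\mathbb S_\lambda\mathcal U\otimes\mathbb S_{\lambda'}\mathcal V,$$
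where $\mathbb S_\lambda$ is the Schur functor and $\lambda'$ is the conjugate partition. The summand $J_\lambda$ is nonzero exactly when $\lambda\subseteq\dim\mathcal U\times\dim\mathcal V$. The nonzero summands are pairwise nonisomorphic irreducible $GL(\mathcal U)\times GL(\mathcal V)$-modules.

Under Schur–Weyl duality, $\pi$ contracts the Specht modules $[\lambda]$ and $[\lambda']$ by their perfect sign-twisted pairing. If $e_\mu,e_\nu$ are the central idempotents and $k=|\mu|+|\nu|$, then
$$J_\mu\wedge J_\nu=\pi\big((e_\mu\otimes e_\nu)\,\mathcal U^{\otimes k}\otimes\mathcal V^{\otimes k}\big)=\bigoplus_{c^\lambda_{\mu\nu}>0}J_\lambda. \tag{9}$$
The last equality holds because $(e_\mu\otimes e_\nu)[\lambda]\neq0$ exactly when $c^\lambda_{\mu\nu}>0$. (The analogue of (9) for the symmetric algebra is due to Whitehead.)

Let $\mathcal X_t$ be the space of values of $X_t$. Let $\mathcal A_t$ be the span of the exterior algebras $\Lambda\mathcal X_t$ over all choices of the matrices. At a leaf, $\mathcal A_\ell$ contains every $J_\lambda$ with $\lambda\subseteq p_\ell\times q_\ell$.

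As $U_j$ and $V_j$ vary, the images of a nonzero summand $J_\mu$ of a child span the summand $J_\mu$ of its parent. Different children have independent matrices, so $\mathcal A_t$ is the product of the spans obtained from its children. By (9) and induction, $\mathcal A_0$ is the sum of the $J_{\lambda_0}$ over feasible families. Its top degree is $\rho$. ∎

**Quiver representations.** A representation of a finite acyclic quiver assigns a complex vector space to each vertex and a linear map to each arrow. For representations $M,N$ with dimension vectors $\beta,\gamma$,
$$\dim\operatorname{Hom}(M,N)-\dim\operatorname{Ext}(M,N)=\langle\beta,\gamma\rangle:=\sum_x\beta_x\gamma_x-\sum_{x\to y}\beta_x\gamma_y.$$
The generic values of the two dimensions are written $\hom(\beta,\gamma)$ and $\operatorname{ext}(\beta,\gamma)$.

Write $\beta'\hookrightarrow\beta$ if a generic representation of dimension $\beta$ has a subrepresentation of dimension $\beta'$. Since Grassmannians are projective, every representation of dimension $\beta$ then has one. The notation $\gamma\twoheadrightarrow\gamma'$ has the same meaning for quotients. We use three published results.

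- **(Q1)** [8, Thm. 5.4]:
$$\operatorname{ext}(\beta,\gamma)=\max_{\beta'\hookrightarrow\beta}-\langle\beta',\gamma\rangle=\max_{\gamma\twoheadrightarrow\gamma'}-\langle\beta,\gamma'\rangle.$$
Consequently, $\hom(\beta,\gamma)=\max_{\gamma'\hookrightarrow\gamma}\langle\beta,\gamma'\rangle$.

- **(Q2)** [9], [10, Sec. 3]: If $\langle\beta,\gamma\rangle=0$, a generic representation of dimension $\beta+\gamma$ has finitely many subrepresentations of dimension $\beta$. Their number is
$$\beta\circ\gamma=\int_{\prod_x\operatorname{Gr}(\beta_x,\beta_x+\gamma_x)}\ \prod_{x\to y}c_{\rm top}(\mathcal S_x^*\otimes\mathcal Q_y),$$
where $\mathcal S_x$ and $\mathcal Q_x$ are the tautological subbundle and quotient bundle.

- **(Q3)** [11, Thm. 2.23], following Belkale: If $\beta\circ\gamma=1$, then $(k\beta)\circ\gamma=1$ for all integers $k\ge1$.

Let $\operatorname{Rep}$ be the space of representations of dimension $\beta+\gamma$. Let $\mathcal I$ be the variety of pairs $(R,M)$, where $R\in\operatorname{Rep}$ and $M\subseteq R$ is a subrepresentation of dimension $\beta$. It is a vector bundle over a product of Grassmannians. It is thus irreducible, of dimension $\dim\operatorname{Rep}+\langle\beta,\gamma\rangle$. Its fibres consist of arbitrary block-triangular matrices, so $(M,R/M)$ is generic when $(R,M)$ is.

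The next lemma is the key step. It applies even when a generic element of $\operatorname{Rep}$ has no subrepresentation of dimension $\beta$.

**Lemma B.3.** *Suppose $\hom(\beta,\gamma)=0$, and let $(R,M)\in\mathcal I$ be generic. Then $N=R/M$ has a largest subrepresentation $Y^\circ$ with $\langle\beta,\dim Y^\circ\rangle=0$. Moreover, $R$ has exactly $\beta\circ\dim Y^\circ$ subrepresentations of dimension $\beta$.*

**Proof:** For every subrepresentation $Y\subseteq N$ we have $\operatorname{Hom}(M,Y)=0$, so $\langle\beta,\dim Y\rangle\le0$. Call $Y$ *tight* if equality holds. The identity
$$\dim(Y+Y')+\dim(Y\cap Y')=\dim Y+\dim Y'$$
shows that sums of tight subrepresentations are tight. This gives $Y^\circ$. Let $R^\circ$ be its preimage in $R$.

We claim that every subrepresentation $M'\subseteq R$ of dimension $\beta$ lies in $R^\circ$. Write $\dim(M\cap M')=\beta-\delta$. Let $\mathcal I_\delta$ be the variety of all triples $(R,M,M')$ with this intersection dimension.

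At a vertex $x$, the pairs of subspaces $(M_x,M'_x)$ form a variety of dimension
$$2\beta_x\gamma_x-(\beta_x-\delta_x)(\gamma_x-\delta_x).$$
At an arrow $x\to y$, the linear conditions on the map of $R$ are spanned by $M_x\otimes M_y^\perp$ and $M'_x\otimes M_y'^\perp$. These two spaces meet in $(M\cap M')_x\otimes(M+M')_y^\perp$. The number of independent conditions is therefore
$$2\beta_x\gamma_y-(\beta_x-\delta_x)(\gamma_y-\delta_y).$$
Hence
$$\dim\mathcal I_\delta=\dim\operatorname{Rep}+2\langle\beta,\gamma\rangle-\langle\beta-\delta,\gamma-\delta\rangle.$$

There are finitely many $\delta$ and $(R,M)$ is generic, so $\mathcal I_\delta\to\mathcal I$ is dominant. This gives $\beta-\delta\hookrightarrow\beta$ and $\dim\mathcal I_\delta\ge\dim\mathcal I$. By the first formula in (Q1),
$$\operatorname{ext}(\beta,\gamma-\delta)\ge-\langle\beta-\delta,\gamma-\delta\rangle\ge-\langle\beta,\gamma\rangle.$$

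By the second formula in (Q1), *every* representation of dimension $\gamma-\delta$ has a quotient $Z$ with
$$-\langle\beta,\dim Z\rangle=\operatorname{ext}(\beta,\gamma-\delta).$$
Apply this to $R/(M+M')$, and let $Y$ be the kernel of $N\to Z$. Then
$$\langle\beta,\dim Y\rangle=\langle\beta,\gamma\rangle+\operatorname{ext}(\beta,\gamma-\delta)\ge0.$$
So $Y$ is tight. It contains $(M+M')/M$, which proves the claim.

It remains to show that $R^\circ$ is generic. The triples $(R,M,R')$ of subrepresentations $M\subseteq R'\subseteq R$, with $\dim M=\beta$ and $\dim R'=\dim R^\circ$, form a vector bundle over a product of flag varieties. This irreducible variety has exactly one point above a generic point of $\mathcal I$. Indeed, $R'/M$ is tight and has the dimension of $Y^\circ$, so it equals $Y^\circ$.

The projection to $\mathcal I$ is therefore birational, and $(R,M,R^\circ)$ is a generic triple. Its diagonal block $(R^\circ,M)$ is then a generic point of the incidence variety for $(\beta,\dim Y^\circ)$.

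The differential of the projection of that variety to its representation space has kernel $\operatorname{Hom}(M,Y^\circ)=0$ [8]. By tightness, source and target have the same dimension, so the projection is dominant. Thus $R^\circ$ is generic, and (Q2) gives the count. ∎

**The quiver of a hierarchical network.** Take one vertex $t$ for each tree vertex, one vertex $[t]$ for each internal $t$, and one more vertex $\star$. The arrows are $[t]\to t$, $[t]\to j$ for $j\prec t$, and $\star\to0$. Set
$$\beta_t=\beta_{[t]}=q_t,\quad\beta_\star=q_0,\qquad\gamma_t=p_t,\quad\gamma_{[t]}=\sum_{j\prec t}p_j,\quad\gamma_\star=0.$$

**Proof of Theorem 4.1:** After changes of basis, a generic $M$ of dimension $\beta$ has identities on $[t]\to t$ and $\star\to0$, and generic matrices $V_j$ on $[t]\to j$. Likewise, a generic $N$ of dimension $\gamma$ has $N_{[t]}=\bigoplus_{j\prec t}N_j$, the projections on $[t]\to j$, and a generic matrix $\operatorname{row}(U_j)$ on $[t]\to t$.

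A homomorphism $M\to N$ is then exactly a solution of (8) with $X_0=0$. Hence
$$\hom(\beta,\gamma)=|E^\Delta|-\rho.$$

Given a cut $Y$, the largest subrepresentation of $N$ with spaces $Y_t$ has dimension $a_t+\sum_{j\prec t}a_j-b_t$ at $[t]$. Substitution shows that $\langle\beta,\cdot\rangle$ takes the value $e(Y)$ on it. A smaller space at $[t]$ gives a strictly smaller value. By (Q1), $\hom(\beta,\gamma)=\max_Ye(Y)$.

Together with Lemmas B.1 and B.2, this proves (4) and the stated equivalences. ∎

**Proof of Theorem 4.2:** We have $\hom(\beta,\gamma)=0$. By the previous proof, the tight subrepresentations of $N$ correspond to the cuts of excess zero. Lemma B.3 therefore gives the core. Let $\gamma^\circ$ be the dimension vector of the corresponding subrepresentation.

*Step 1: networks as subrepresentations.* To known values $G^0$ and a data matrix $H$, associate a representation $R$ of dimension $\beta+\gamma$:

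- $R_t$ is the space of signals on $I_t\cup O_t$.
- $R_{[t]}$ is the space of signals on $I_t\cup\bigcup_{j\prec t}O_j$. Its arrows compute the outputs of the known matrix at $t$, and restrict the signals to the nodes of $t$ or of $j$.
- $R_\star=\mathbb C^{q_0}$, with arrow $x\mapsto(x,Hx)$.

In a generic representation, the maps from $R_{[t]}$ and $R_\star$ to these input coordinates are invertible. A unique change of basis at the vertices $[t]$ and $\star$ then brings it to the form above. If $\Gamma$ is the group of these changes of basis, an open subset of $\operatorname{Rep}$ is thus identified with $\Gamma\times\{(G^0,H)\}$.

Over this subset, impose three open conditions on $(R,M)\in\mathcal I$:

- each $M_t$ is the graph of a matrix $H_t$;
- each map $M_{[t]}\to M_t$ is bijective;
- each $I-W_tD_t$ is invertible.

The subrepresentation conditions then determine the $M_{[t]}$ and reduce to (2), together with $H_0=H$. Conversely, every $G$ for which (2) is defined gives such a pair.

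On a dense open subset, the projection $\mathcal I\to\operatorname{Rep}$ is therefore $\mathrm{id}_\Gamma\times\Phi$. The degree of a generically finite map is unchanged by restriction to a dense open subset. By Lemma B.3, $d=\beta\circ\gamma^\circ$.

*Step 2: the count.* Write $a,b$ for $a^\circ,b^\circ$, and evaluate (Q2). For a bundle $\mathcal F$ of rank $f\ge g$, the dual Cauchy identity gives
$$\int_{\operatorname{Gr}(q,q+g)}c_{\rm top}(\mathcal S^*\otimes\mathcal F)=s_{(q^{f-g})}(\mathcal F).$$
At $[t]$ we have $\mathcal F=\mathcal Q_t\oplus\bigoplus_{j\prec t}\mathcal Q_j$ and $f-g=b_t$. Integrating over this Grassmannian gives
$$s_{(q_t^{b_t})}(\mathcal F)=\sum_{\lambda_t\subseteq a_t\times q_t}s_{\lambda_t^\vee}(\mathcal Q_t)\sum_{(\nu_j)}c^{(q_t^{b_t-a_t},\lambda_t)}_{(\nu_j)}\prod_{j\prec t}s_{\nu_j}(\mathcal Q_j).$$
Here $\lambda_t^\vee$ is the complement of $\lambda_t$ in $a_t\times q_t$. We used the fact that the skew shape $(q_t^{b_t})/\lambda_t^\vee$ is a rotation of $(q_t^{b_t-a_t},\lambda_t)$.

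On the Grassmannian at $j$, the classes $s_\lambda(\mathcal Q_j)$ and $s_{\lambda^\vee}(\mathcal Q_j)$ form dual bases [14, Sec. 9.4]. Integration therefore imposes $\nu_j=\lambda_j$ at internal children, and $\nu_\ell=a_\ell\times q_\ell$ at leaves.

The vertex $\star$ contributes the point class at the root, which imposes $\lambda_0=a_0\times q_0$. In (5), this already follows from the sizes of the partitions, since the excess is zero. Thus $\beta\circ\gamma^\circ=\Psi(a,b)$.

*Step 3: the special cases.* If $|E^\Delta|=n_Bn_C$, the cut $Y_t=\mathbb C^{p_t}$ has excess zero, so it is the core. Lemma B.1 then gives item 1. If the core is zero, (5) has a single term, equal to 1. This gives item 2. ∎

**Proof of Theorem 4.3:** We adapt the linear programming test for Littlewood–Richardson positivity, see [18].

Encode a Littlewood–Richardson tableau by the number of occurrences of each entry in each row. The rule then becomes a homogeneous system of linear equations and inequalities in these numbers and the row lengths. Its size is polynomial in the number of rows. Products with several factors are handled by introducing intermediate shapes.

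It follows that $\Psi(a,b)$ counts the integer points of a rational polytope $P(a,b;q)$ of polynomial description, with
$$P(a,b;kq)=kP(a,b;q).$$
Leaving the leaf shapes free gives a polytope $P'(q)$ with the same scaling property. By Lemma B.2, $\rho(q)$ is the maximum of $|\lambda_0|$ over its integer points.

*Rank.* The dimensions attained by cuts do not depend on $q$. Hence (4) gives $\rho(kq)=k\rho(q)$. An optimal vertex of $P'(q)$ becomes integral after scaling, so $\rho(q)$ equals the optimum of the linear program over $P'(q)$. This computes the rank and decides local identifiability. By homogeneity, it also evaluates
$$h(q):=\max_Ye(Y)$$
at every positive rational $q$.

*Core.* Suppose $h(q)=0$. Attach to each internal $t$ an auxiliary leaf with $p_t$ outputs and a rational input weight $0<\varepsilon_t<1$. Its matrix $U$ is invertible. Since $\varepsilon_t<q_t$, the best subspace at this leaf is the preimage of $Y_t+\sum_{j\prec t}U_jY_j$. The linear program for the enlarged tree thus evaluates
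$$h(q,\varepsilon)=\max_Y\Big[e(Y)+\sum_{t\text{ internal}}\varepsilon_tb_t\Big].$$

Set all $\varepsilon_t=1/n$, and note that $n>\sum_tp_t$. A maximizing cut has excess zero, so it lies in the core. It maximizes $\sum_tb_t$, so $b=b^\circ$. Equation (3) then forces $a_t=a_t^\circ$ for $t\ne0$.

A single linear form in $(q,\varepsilon)$ therefore attains the maximum, and all others are smaller by at least $1/n$. Corresponding coefficients of two forms differ by less than $n$. The same form thus remains maximal when one variable increases by $1/n^2$.

Finite differences now give its coefficients, and these determine $b_t^\circ$ and, for $t\ne0$, $a_t^\circ$. Finally $a_0^\circ=b_0^\circ$, because enlarging $Y_0$ to $Y_0+\sum_{j\prec0}U_jY_j$ preserves the excess.

*Uniqueness.* Let $P=P(a^\circ,b^\circ;q)$, which has $d\ge1$ integer points. If $P$ is a single point, then $d=1$.

Conversely, suppose $d=1$. Step 2 above, applied to $kq$, shows that $kP$ has $(k\beta)\circ\gamma^\circ$ integer points. By (Q3), this number is 1 for every $k$. So $P$ has only one rational point, and is a single point. This can be tested by minimizing and maximizing each coordinate. ∎

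**Proof of Corollary 4.1:** By Klyachko's theorem [16], the real cone generated by the triples of partitions with at most $n_C$ rows and positive Littlewood–Richardson coefficient consists of the spectra of positive semidefinite triples $(A,A',A+A')$ of size $n_C$.

Replace $q_0$ by a positive rational $x$, and apply this theorem to the successive partial sums of the $q_\ell\Pi_\ell$. It shows that $P(p,p;q)$ is nonempty exactly when $x\ge\theta$. By the previous proof, nonemptiness is equivalent to $h=0$. Taking $x=n_B$ proves the first claim.

If $n_B>\theta$, choose a rational $x$ with $\theta\le x<n_B$. Every cut of the original network then has excess at most $-(n_B-x)b_0$. So the core has $b_0^\circ=0$, and (3) gives $a_\ell^\circ=0$ for all $\ell$. The core is zero, and $d=1$. ∎

### C. Proofs of Section V

**Proof of Corollary 5.1:** The first paragraph of the proof of Lemma B.2 uses only the nesting of the spans and the bounds on their dimensions. It therefore applies to an arbitrary network. If $\hat K$ is injective, so is a tree map, and Theorem 4.1 gives the assignation.

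A set linked to $\mathcal C$ in the original network meets each $E_t$ in at most $p_t$ edges, so it is also linked in the hierarchical network. The same holds for $\mathcal B$. The two networks thus have the same path counts $p_t,q_t$. Whenever the condition holds, these counts are realized by a generically locally identifiable network, so no stronger necessary condition exists. ∎

**Proof of Proposition 5.1:** Let $\mu$ have column heights $m_1\ge\dots\ge m_k$. Let $t_k$ be a leaf of size $m_k\times1$. For $i<k$, let $t_i$ have size $m_i\times(k-i+1)$, with two children: $t_{i+1}$ and a leaf of size $m_i\times1$.

By Pieri's rule, multiplying by $s_{(1^{m_i})}$ while keeping at most $m_i$ rows adds one full column. So the only shape that occurs at $t_1$ in $\Psi(p,p)$ is $\mu$, with multiplicity one.

Choose a rectangle strictly containing $\lambda$ as the size of the root. Give the root three children constructed in this way, for $\mu$, for $\nu$, and for the complement $\lambda^\vee$ in that rectangle. Then $|E^\Delta|=n_Bn_C$.

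The number $\Psi(p,p)$ is the coefficient of the rectangle in $s_\mu s_\nu s_{\lambda^\vee}$, which equals $c^\lambda_{\mu\nu}$. Lemma B.1 and Theorems 4.1 and 4.2 complete the proof. ∎
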